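# THE EXACT CONVERGENCE THRESHOLD OF THE SHIFTED BROYDEN CLASS AND OF TWO LIMITED-MEMORY METHODS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A variable metric (VM) method for minimizing $f:\mathcal R^N\to\mathcal R$ computes $x_{k+1}=x_k+s_k$, $s_k=-t_kH_kg_k$, where $g_k=\nabla f(x_k)$ and $H_k$ is symmetric positive definite. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$, and we require the stepsize $t_k>0$ to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k, \tag{1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. The process stops if $g_k=0$. The index $k$ is usually dropped, and $+$ stands for $k+1$.

In the shifted VM methods of Vlček and Lukšan [7], [8], [9], the matrix is split as $H=\zeta I+A$ with $A\succeq0$. The shift is $\zeta_+=\mu\,s^Ty/y^Ty$, $0<\mu<1$, and $A$ is updated by an analogue of the Broyden class with parameter $\eta\ge0$. Keeping the rank of $A$ small gives limited-memory methods.

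The choice of $\mu$ is the central question for these methods. In [8], the shifted BFGS method ($\eta=1$) needs 13992 function evaluations on a test set for $\mu=0.22$, 28357 for $\mu=0.48$ and 103575 for $\mu=0.52$. The authors observe that convergence usually fails from $\mu=1/2$ on, but not for the shifted DFP method ($\eta=0$). Their theorems do not explain this. They give $\liminf|g_k|=0$ for $\eta\le1$, provided that each $\mu_k$ obeys an adaptive bound or equals an unspecified small constant.

For standard VM methods on uniformly convex functions, Powell [6] proved convergence of BFGS under (1). Byrd, Nocedal and Yuan [3] extended this to $0<\eta\le1$, and an explicit rate for BFGS is given in [4]. The DFP method can fail [5]. We know of no earlier necessary and sufficient condition for a constant $\mu$.

We prove the following for constant $\mu$ and $\eta$ and the exact quasi-Newton condition $H_+y=s$.

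* The shifted method converges on all smooth uniformly convex functions, from all initial data, **if and only if $\mu\le1/(1+\sqrt\eta)$**. The bound is $1/2$ for shifted BFGS and is no restriction for shifted DFP. We also find the exact threshold for functions whose condition number is below a given value (Theorem 2.1).
* For every $\mu>1/2$, there are strictly convex quadratics on which shifted BFGS, with $A_1=0$ and exact line searches, never removes more than one per cent of the initial error in $f$. This happens for all but an exponentially small proportion of Gaussian starting points (Theorem 2.2).
* Below the threshold, convergence is linear, with an explicit rate that does not depend on the dimension (Theorem 2.3, which also allows variable parameters).
* The limited-memory methods SSBC and VAR2 of [8], with at least two columns, have the same threshold as shifted BFGS. Their rate bound does not depend on the number of columns (Theorem 3.1).

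## 2. Shifted variable metric methods

As in [8], let $a=y^THy$, $\bar a=y^TAy$, $\hat a=y^Ty$, $b=s^Ty$, and

$$\zeta_+=\mu b/\hat a,\qquad \tilde s=s-\zeta_+y,\qquad \tilde b=\tilde s^Ty=(1-\mu)b,\qquad \nu=\mu/(1-\mu).$$

We also put

$$P=I-\tilde sy^T/\tilde b,\qquad v=Ay/\sqrt{\bar a},\qquad w=Pv,\qquad D=A-vv^T,$$

with $v=0$ if $\bar a=0$. Then $D\succeq0$ and $Dy=0$. The shifted Broyden class is

$$A_+=D+\eta\,ww^T+\varrho\,\tilde s\tilde s^T/\tilde b. \tag{2}$$

The value $\varrho=1$ gives $H_+y=s$. For $\eta=1$, the first two terms add up to $PAP^T$.

**Assumption 2.1.** *The function $f$ is twice continuously differentiable, and $\ell I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\ell\le L<\infty$.*

Let $f^*=\min f$ and $\kappa=L/\ell$, and let $\varphi$ be the angle between $s$ and $y$. Since $y$ is the product of an averaged Hessian and $s$,

$$1/L\le b/\hat a\le|s|^2/b\le1/\ell,\qquad \sin\varphi\le(\kappa-1)/(\kappa+1). \tag{3}$$

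The last bound is the Kantorovich inequality.

Let $\bar\kappa\in(1,\infty]$ and $\bar\sigma=(\bar\kappa-1)/(\bar\kappa+1)$, with $\bar\sigma=1$ for $\bar\kappa=\infty$. We call a method *convergent below $\bar\kappa$* if $f_k$ tends to (or reaches) $f^*$ for every $N$, every $f$ satisfying Assumption 2.1 with $\kappa<\bar\kappa$, all $x_1$, $\zeta_1>0$, $A_1\succeq0$, and all stepsizes satisfying (1).

**Theorem 2.1.** *Method (2) with $\varrho=1$ and constant $\eta\ge0$, $\mu\in(0,1)$ is convergent below $\bar\kappa$ if and only if*

$$\mu\le\frac1{1+\bar\sigma\sqrt\eta}. \tag{4}$$

*If (4) is violated, then $\lim f_k>f^*$ for some quadratic in three variables with $\kappa<\bar\kappa$, exact line searches and suitable initial data.*

**Theorem 2.2.** *Consider the shifted BFGS method with $\varrho=1$, constant $\mu\in(1/2,1)$, $A_1=0$ and exact line searches, and let $0<\varepsilon<1$. There is a positive definite quadratic form $f$ on $\mathcal R^3$ such that*

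$$f_k\ge(1-\varepsilon)f_1\quad\text{for all }k \tag{5}$$

*whenever $x_1$ lies in a certain nonempty open cone. For every large $N$, there is a quadratic form on $\mathcal R^N$ with the same eigenvalues, apart from multiplicities, such that (5) holds with probability at least $1-e^{-cN}$ when $x_1$ is standard Gaussian. Here $c>0$ depends only on $\mu$ and $\varepsilon$.*

The following observation guides the proofs. Suppose that $A$ is dominated by a large multiple of $ss^T$. Update (2) replaces $s$ in this term by $\sqrt\eta\,Ps$, and

$$Ps=-\nu\,\bigl(s-(b/\hat a)y\bigr),\qquad |Ps|=\nu\sin\varphi\,|s|.$$

Condition (4) is equivalent to $\sqrt\eta\,\nu\bar\sigma\le1$, so it says that such a term cannot grow. We have to show that this controls matrices of any rank, and that growth can persist when (4) fails.

### 2.1. Global convergence

In this subsection we need only

$$0\preceq A_+\preceq D+\eta\,ww^T+\varrho\,\tilde s\tilde s^T/\tilde b. \tag{6}$$

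Determinant estimates are a classical tool for VM methods, see [6], [2], and Vlček and Lukšan use them too. We work with $\Phi(A)=\det(I+A/\tau)$, where $\tau$ is fixed and larger than all the shifts. This function is monotone in $A$, and $\Phi(A)\ge1$.

**Lemma 2.1.** *Let $b>0$ and $\tau\ge\zeta$, and let (6) hold. Put $\chi=\tau\hat a\,s^TH^{-1}s/b^2$ and $C=\max\{1,\sqrt\eta\,(1+2\nu)\}$. Then*

$$\frac{\Phi(A_+)}{\Phi(A)}\le\Bigl(\sqrt\eta\,\nu\sin\varphi+C\sqrt\chi\Bigr)^2\Bigl(1+\frac{\varrho|s|^2}{\tau\tilde b}\Bigr).$$

*Proof.* Let $e=y/|y|$. Write $s=(b/|y|)(e+q)$ and $v=\sqrt{\tau\omega}\,(e+p)$, where $p,q\perp e$ and $\omega\ge0$. Then $|q|=\tan\varphi$ and

$$\tilde s=(b/|y|)\bigl((1-\mu)e+q\bigr),\qquad w=\sqrt{\tau\omega}\,\bigl(p-(1+\nu)q\bigr).$$

Let $\langle\cdot,\cdot\rangle$ be the inner product with matrix $(I+D/\tau)^{-1}$, and $\|\cdot\|$ its norm. Then $\|x\|\le|x|$. Since $De=0$, the vector $e$ is still a unit vector orthogonal to $p$ and $q$. Thus

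$$\Phi(A)=\Phi(D)\,\Delta,\qquad \Delta=1+\omega(1+\|p\|^2).$$

Since $H\preceq\tau I+A$, the Sherman–Morrison formula gives

$$\chi\ge(e+q)^T(I+A/\tau)^{-1}(e+q)=\frac{1+\|q\|^2+\omega\bigl(\|p-q\|^2+\|p\|^2\|q\|^2-\langle p,q\rangle^2\bigr)}{\Delta}.$$

Hence

$$1+\omega\|p-q\|^2\le\chi\Delta. \tag{7}$$

The function $r\mapsto r-\sin\varphi\sqrt{1+r^2}$ is increasing and 1-Lipschitz on $[0,\infty)$, and it vanishes at $\tan\varphi\ge\|q\|$. Its value at $\|p\|$ is therefore at most $\|p-q\|$. Consequently

$$\|p-(1+\nu)q\|\le\nu\|p\|+(1+\nu)\|p-q\|\le\nu\sin\varphi\sqrt{1+\|p\|^2}+(1+2\nu)\|p-q\|.$$

By the triangle inequality in $\mathcal R^2$ and (7),

$$\sqrt{\frac{\Phi(D+\eta ww^T)}{\Phi(D)}}=\sqrt{1+\eta\omega\|p-(1+\nu)q\|^2}\le\bigl(\sqrt\eta\,\nu\sin\varphi+C\sqrt\chi\bigr)\sqrt\Delta.$$

Adding $\varrho\tilde s\tilde s^T/\tilde b$ multiplies $\Phi$ by at most $1+\varrho|\tilde s|^2/(\tau\tilde b)$, and $|\tilde s|\le|s|$. ∎

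**Assumption 2.2.** *The parameters satisfy $0<\underline\mu\le\mu_k\le\overline\mu<1$, $0\le\eta_k\le\overline\eta$ and $0<\varrho_k\le\overline\varrho$. For some $\delta\in(0,1]$ and $c_0\ge0$,*

$$\sqrt{\eta_k}\,\nu_k\sin\varphi_k\le1-\delta+c_0\sqrt{\zeta_k\hat a_k/a_k},\qquad k\ge1.$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let every iteration satisfy (1) and (6). Put $\underline\zeta=\min\{\zeta_1,\underline\mu/L\}$, $\overline\zeta=\max\{\zeta_1,1/\ell\}$ and $k_0=(2/\delta)\log\det(I+A_1/\overline\zeta)$. Then*

$$f_{k+1}-f^*\le(f_1-f^*)\exp\Bigl(-\frac{c\,\delta^3\,\underline\zeta}{\kappa\,\overline\zeta}\,(k-k_0)\Bigr),$$

*where $c>0$ depends only on $\varepsilon_1,\varepsilon_2,\overline\mu,\overline\eta,\overline\varrho$ and $c_0$.*

*Proof.* By (3), $\underline\zeta\le\zeta_k\le\overline\zeta$. Take $\tau=R\overline\zeta/\delta$ with $R=\max\{1,\overline\varrho/(1-\overline\mu)\}$. The last factor in Lemma 2.1 is then at most $1+\delta$. The Schwarz inequality $b^2\le a\,s^TH^{-1}s$ gives $\zeta\hat a/a\le\chi$. Let $C_1$ be $c_0$ plus the value of $C$ at $\overline\eta$, $\overline\mu$. Then

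$$\log\frac{\Phi(A_+)}{\Phi(A)}\le2\bigl(-\delta+C_1\sqrt\chi\bigr)+\delta\le-\frac\delta2+\frac{2C_1^2}{\delta}\chi.$$

Summing and using $\Phi\ge1$, we obtain

$$\sum_{i=1}^k\chi_i\ge\frac{\delta^2}{4C_1^2}(k-k_0). \tag{8}$$

Conditions (1) give $b\ge(1-\varepsilon_2)|g^Ts|$ and hence, as in [4], $f-f_+\ge\varepsilon_1(1-\varepsilon_2)(g^Ts)^2/b$. Moreover,

$$\frac{(g^Ts)^2}b=\frac{g^THg\;s^TH^{-1}s}{b}\ge\frac{\underline\zeta\,|g|^2\chi}{\tau L}\ge\frac{2\underline\zeta\,\chi}{\tau\kappa}(f-f^*).$$

Together with (8), this proves the theorem with $c=\varepsilon_1(1-\varepsilon_2)/(2RC_1^2)$. ∎

If (4) holds and $\kappa<\bar\kappa$, then (3) gives Assumption 2.2 with $c_0=0$ and $\delta=1-\sqrt\eta\,\nu(\kappa-1)/(\kappa+1)>0$. This proves sufficiency in Theorem 2.1.

For $A_1=0$ and $\underline\mu/L\le\zeta_1\le1/\ell$, relative accuracy $\varepsilon$ is reached in $O(\kappa^2\delta^{-3}\log(1/\varepsilon))$ iterations. Shifted BFGS thus still converges at $\mu=1/2$, where $\delta=2/(\kappa+1)$.

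Theorem 2.2 of [8] assumes that $\eta\le1$ and that $\mu_k^2\le\zeta_k\hat a_k/a_k$ or $\mu_k=\underline\mu$, with $\underline\mu$ sufficiently small. Assumption 2.2 covers this with $c_0=1/(1-\overline\mu)$ for every $\underline\mu\le1/2$. By Theorem 2.1, no larger value works for all $f$.

### 2.2. Loss of convergence

Let $\varrho=1$ and $f(x)=x^TGx/2$ on $\mathcal R^3$, with $G\succ0$. We use exact line searches, which satisfy (1). Replace $x$ by $G^{1/2}x$ and $A$ by $G^{1/2}AG^{1/2}$. Formula (2) keeps its form, and in the new variables

$$f=|x|^2/2,\quad g=x,\quad y=s,\quad H=\zeta G+A,\quad \zeta_+=\mu|s|^2/s^TGs,\quad \tilde s=s-\zeta_+Gs.$$

An orthonormal basis $e_1,e_2,e_3$ is a *frame* of an iteration if $s\parallel e_1$, $x\perp e_2$ and $x_+\ne0$. Then $x_+\parallel e_3$. In the coordinates of the frame, write

$$G_{11}=\alpha,\qquad G_{12}=\beta,\qquad G_{13}=\beta r,\qquad G_{23}=\beta\xi,\qquad h=(\nu\beta/\alpha)\,(0,1,r)^T.$$

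We shall always have $\beta>0$. Direct substitution gives

$$\zeta_+=\mu/\alpha,\qquad P=I-(e_1-h)e_1^T,\qquad \tilde s\tilde s^T/\tilde b=(1-\mu)(e_1-h)(e_1-h)^T. \tag{9}$$

Since $H_+e_1=e_1$, the next step is parallel to $H_+e_3=(0,H^+_{23},H^+_{33})^T$. Suppose that $H^+_{23}>0$, and put $\theta=H^+_{33}/H^+_{23}$ and $c=(1+\theta^2)^{-1/2}$. The rows of

$$F=\begin{pmatrix}0&c&c\theta\\1&0&0\\0&c\theta&-c\end{pmatrix}$$

form a frame of the next iteration. Primes denote quantities of that iteration in that frame. From $G'=FGF^T$ we get

$$\beta'=c\beta(1+\theta r),\qquad \xi'=\frac{\theta-r}{1+\theta r},\qquad \beta'r'=c^2\bigl[\theta(G_{22}-G_{33})-(1-\theta^2)\beta\xi\bigr]. \tag{10}$$

The next line search projects $x_+$ onto the last row of $F$, so

$$f_{k+2}=f_{k+1}/(1+\theta_k^2). \tag{11}$$

The method therefore fails if $\sum\theta_k^2<\infty$.

Fix $\sigma\in(0,1]$ with $\Lambda=\eta\nu^2\sigma^2>1$, and $\lambda>0$ with $(1+\lambda)^2<\Lambda$. For $r>0$ let $S=\operatorname{diag}(1,1,\lambda/r)$. From now on, $\|x\|=|Sx|$ for vectors and $\|M\|=|SMS|$ for symmetric matrices, where $|\cdot|$ is the Euclidean or spectral norm. Define $\omega$ and $p\perp e_1$ by $Ae_1=\omega(e_1+p)$. Up to sign, $w=\sqrt\omega\,(h+p)$.

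**Lemma 2.2.** *Let $\delta>0$ be sufficiently small, $G\succeq(1-\sigma)I$ and $\operatorname{tr}G\le3-\sigma+\delta^2$. Suppose that, in a frame of some iteration,*

$$\beta\ge\sigma-\delta^2,\quad r>0,\quad |\xi|\le\delta r,\quad \|p\|\le\delta^2,\quad \|D\|\le\delta^3\omega,\quad \|G\|\le\delta^4\omega. \tag{12}$$

*Then (12) holds in all later iterations, and $\lim f_k\ge(1-O(\delta^2))f_+$. This remains true if, in each update (2), $D$ is replaced by any $D^\circ$ with $0\preceq D^\circ\preceq D$. The bound on $\delta$ and the implied constant depend only on $\eta,\mu,\sigma,\lambda$.*

*Proof.* *The matrix $G$.* The matrix $\tilde G=G-(1-\sigma)I$ is positive semidefinite and has trace at most $2\sigma+\delta^2$. For $u=(e_1+e_2)/\sqrt2$ we have $u^T\tilde Gu\ge2\beta\ge2\sigma-2\delta^2$. The compression of $\tilde G$ to $u^\perp$ thus has trace at most $3\delta^2$, and $\tilde G=2\sigma uu^T+O(\delta)$. In particular,

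$$\beta\le\sigma+\delta^2,\qquad \alpha,\;G_{22}=1+O(\delta),\qquad G_{33}=1-\sigma+O(\delta),\qquad r=O(\delta).$$

Also $\delta^4\omega\ge\|G\|\ge\alpha$.

*The next direction.* Write $A_+=\eta ww^T+E$, where $E=D^\circ+(1-\mu)(e_1-h)(e_1-h)^T$. Since $\|h\|=O(1)$, we have $\|E\|\le(1+O(\delta))\delta^3\omega$. The bound on $p$ gives

$$\eta w_2^2=\Lambda\omega(1+O(\delta)),\qquad w_3/w_2=r(1+O(\delta^2)).$$

In $H_+=\eta ww^T+E+\zeta_+G$, the last two terms change the entries $(2,3)$ and $(3,3)$ by a relative amount $O(\delta^3)$. Hence $H^+_{23}>0$ and

$$\theta=(w_3/w_2)(1+O(\delta^3))=r(1+O(\delta^2)). \tag{13}$$

By (10),

$$\beta'\ge\beta(1+\theta^2/4),\qquad r'=r(1+O(\delta)),\qquad \xi'=O(\delta^2r). \tag{14}$$

So the first three conditions in (12) persist.

*The next matrix.* By (13) and (14),

$$S'FS^{-1}=\begin{pmatrix}0&1&0\\1&0&0\\0&\lambda&-1\end{pmatrix}+O(\delta).$$

The change of frame therefore increases the norms of $E$ and $G$ by a factor of at most $(1+\lambda)^2+O(\delta)$.

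We now work in the new frame. By (13), $\sqrt\eta\,w=\sqrt{\bar\omega}\,(e_1+\bar p)$, where $\bar p\perp e_1$, $\bar\omega=\Lambda\omega(1+O(\delta))$ and $\|\bar p\|'=O(\delta^3)$. The first column of $A_+=\bar\omega(e_1+\bar p)(e_1+\bar p)^T+E$ shows that $\omega'\ge\bar\omega$ and $\|p'\|'=O(\delta^3)$.

Let $Q=I-(e_1+\bar p)e_1^T$. Its operator norm with respect to $\|\cdot\|'$ is $1+O(\delta^3)$. Since $x^TD'x=\min_t(x+te_1)^TA_+(x+te_1)$, we have $D'\preceq QA_+Q^T=QEQ^T$. Thus

$$\|D'\|'\le\bigl((1+\lambda)^2+O(\delta)\bigr)\delta^3\omega\le\delta^3\omega'.$$

In the same way $\|G'\|'\le\delta^4\omega'$, so all of (12) persists.

Finally, $\beta$ stays in $[\sigma-\delta^2,\sigma+\delta^2]$. Hence (14) gives $\sum\theta_k^2=O(\delta^2)$, and (11) completes the proof. ∎

The increasing quantity $\beta$ plays the role of the monotone quantity in Akaike's analysis [1] of the zigzag of steepest descent.

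*Proof of necessity in Theorem 2.1.* If (4) fails, we can take $\sigma<\bar\sigma$ with $\Lambda>1$. Let

$$G=(1-\sigma)I+\sigma(e_1+e_2)(e_1+e_2)^T+\tfrac12\sigma\delta^2(e_1+e_3)(e_1+e_3)^T.$$

For small $\delta$, this matrix has condition number below $\bar\kappa$ and satisfies the hypotheses of Lemma 2.2, with $\beta=\sigma$, $r=\delta^2/2$ and $\xi=0$. Take

$$x_1=e_1+e_3,\qquad \zeta_1=1,\qquad A_1=x_1x_1^T+\frac{zz^T}{z^Tx_1},\qquad z=\Omega e_1-(G+2I)x_1. \tag{15}$$

Then $H_1x_1=\Omega e_1$, so $e_1,e_2,e_3$ is a frame of the first iteration. As $\Omega\to\infty$, we have $A_1\succeq0$ and $A_1=\Omega e_1e_1^T+O(1)$. Thus $\omega=\Omega+O(1)$, $p=O(1/\Omega)$ and $D=O(1)$, and (12) holds for large $\Omega$. ∎

### 2.3. The standard initial matrix

To prove Theorem 2.2, we show that the method can reach the set (12) from $A_1=0$. We let one eigenvalue of $G$ tend to zero and analyse the limiting recursion.

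*Proof of Theorem 2.2.* Here $\eta=1$ and $\nu>1$. We use Lemma 2.2 with $\sigma=1$. Fix $\delta$ so small that the lemma gives $\lim f_k\ge(1-\varepsilon/2)f_+$, and that $\gamma=\nu\beta>1$ for $\beta=1-\delta^2/2$.

*Step 1: the starting point.* For small $\epsilon>0$ and $K=1/(1-\beta^2)$, let

$$G=\begin{pmatrix}1&\beta&\beta\epsilon\\\beta&1&0\\\beta\epsilon&0&K\epsilon^2\end{pmatrix},\qquad x_1=\begin{pmatrix}-K\epsilon/\beta\\(K/\beta^2-1)\epsilon\\1\end{pmatrix}.$$

Then $\det G=(1-\beta^2)\epsilon^2$, so $G\succ0$. Also $\operatorname{tr}G\le2+\delta^2$ and $Gx_1\parallel e_2$. The first step is parallel to $e_2$ and gives

$$\zeta_2=\mu,\qquad A_2=(1-\mu)(e_2-\gamma e_1)(e_2-\gamma e_1)^T,\qquad x_2=(-K\epsilon/\beta,0,1)^T.$$

The last two components of $H_2x_2$ vanish, so $e_1,e_2,e_3$ is a frame of iteration 2.

*Step 2: the limit $\epsilon\to0$.* In each frame, divide the third row and the third column of $G$, $A$ and $H$ by $\epsilon$. Divide $r$, $\xi$ and $\theta$ by $\epsilon$ as well, and keep the same letters. Formulas (9), the update $A_+=PAP^T+\tilde s\tilde s^T/\tilde b$, the definition of $\theta$ and conditions (12) are unchanged. In $F$, the entry $(1,3)$ becomes $c\epsilon^2\theta$, and now $c=(1+\epsilon^2\theta^2)^{-1/2}$.

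The scaled data of iteration 2 do not depend on $\epsilon$. Any finite number of iterations therefore depends continuously on $\epsilon$ at $\epsilon=0$, provided that $H^+_{23}>0$ there.

Put $\epsilon=0$. Then $G\succ0$, $G_{11}=G_{22}=1$, $G_{12}=\beta$ and $\zeta=\mu$ in all iterations $k\ge2$, and

$$h=\gamma(0,1,r)^T,\qquad r'=\theta/\beta-\xi,\qquad \xi'=\theta-r. \tag{16}$$

Substituting $A=H-\mu G$ and $\mu Ge_1=\mu e_1+(1-\mu)h$ into the update gives

$$H_+=PHP^T+e_1e_1^T-hh^T. \tag{17}$$

*Step 3: positivity.* We claim that, for all $k\ge2$,

$$H=\begin{pmatrix}1+X&0&Z\\0&1&0\\Z&0&Y\end{pmatrix},\qquad X,Y,Z>0,\qquad r>\xi\ge0.$$

For $k=2$ this holds with $X=(1-\mu)(\gamma^2-1)$, $Y=\mu K$, $Z=\mu\beta$, $r=1$ and $\xi=0$.

Assume the claim for one iteration, and put $X'=\gamma^2X$. By (17) and $Pe_1=h$,

$$H^+_{22}=1+X',\qquad W:=H^+_{23}=X'r+\gamma Z>0,\qquad H^+_{33}=X'r^2+2\gamma rZ+Y.$$

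Hence

$$\xi'=\theta-r=(\gamma rZ+Y)/W>0. \tag{18}$$

The matrix $H'=FH_+F^T$ has the stated form, with $Z'=\theta(1+X')-W$ and $Y'=\theta Z'$. Since $H_+\succeq\mu G\succ0$, we have $WZ'=\det H_+>0$, so $Z'>0$ and $Y'>0$. By (16), $r'-\xi'=r-\xi+(1/\beta-1)\theta$. This proves the claim. It also shows that

$$r_k\ge1+(1/\beta-1)\sum_{2\le j<k}\theta_j. \tag{19}$$

*Step 4: entry into (12).* In this step, implied constants are independent of $k$. By (18) and (19), $r_k<\theta_k=O(r_{k+1})$.

Put $\Sigma=\det H/(1+X)=Y-Z^2/(1+X)$. Since $H^+_{33}=W^2/X'+Y-Z^2/X$,

$$\Sigma'=H^+_{33}-\frac{W^2}{1+X'}\le\Sigma+\frac{W^2}{X'(1+X')}.$$

Using $X'r<W<\theta(1+X')$ and $Z'=(1+X')\Sigma'/W$, we obtain

$$\Sigma'\le\Sigma+(1+1/X')\theta^2,\qquad Z'\le(1+1/X')(\Sigma/r+\theta).$$

The first inequality and (19) give $\Sigma_k=O(r_k^2)$. The second then gives $Z_k=O(r_k)$, and so $Y_k=O(r_k^2)$. By (18), $\xi_k=O(r_k/X_k)$.

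Since $\mu G_{33}\le Y$, it follows that $\|G\|=O(1)$ and $\|A-Xe_1e_1^T\|=O(1)$. Therefore $\omega=X+O(1)$, $\|p\|=O(1/X)$ and $\|D\|=O(1)$. As $X_k\to\infty$, all inequalities (12) hold strictly at some iteration $k^*$.

*Step 5: conclusion.* By continuity, (12) holds strictly at iteration $k^*$ for small $\epsilon>0$. By Step 1 and (11), $f_{k^*+1}/f_1\to1$ as $\epsilon\to0$. Fix such an $\epsilon$ for which this ratio exceeds $1-\varepsilon/2$.

These strict inequalities survive small changes of $x_1$. Indeed, consecutive steps are always orthogonal, and for $2\le k\le k^*$ the directions of $s_k$ and $s_{k-1}$ determine a frame that depends continuously on $x_1$. Lemma 2.2 now gives (5) on an open set of starting points. Scaling $x_1$ scales all iterates, so (5) holds on an open cone.

Return to the original variables, and use eigenvectors of $G$ as coordinates. After reflections, the cone contains a unit vector $u$ with positive components. On $\mathcal R^N$, give the three eigenvalues multiplicities $N_i=u_i^2N+O(1)$, and let $x^{(i)}$ be the corresponding blocks of $x_1$. Since $A_1=0$, the method stays in the span of these three vectors. There it coincides with the three-dimensional method started at $(|x^{(1)}|,|x^{(2)}|,|x^{(3)}|)$.

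For Gaussian $x_1$, the variable $|x^{(i)}|^2$ is chi-squared with $N_i$ degrees of freedom. By the Chernoff bound, the three-dimensional starting point lies in the cone with probability at least $1-e^{-cN}$ for large $N$. ∎

## 3. Limited-memory methods

These methods store $A=UU^T$, where $U$ has $m$ columns. Accordingly, initial matrices now have rank at most $m$. Since $H^{-1}s\parallel g$, two of the updates in [8] take the following form.

**SSBC – the method based on the shifted Broyden class**

$$A_+=D-\frac{Dgg^TD}{g^TDg}+ww^T+\varrho\,\frac{\tilde s\tilde s^T}{\tilde b}. \tag{20}$$

This formula applies when $\bar a\,g^TDg>0$, that is, when $U^Tg$ and $U^Ty$ are linearly independent.

**VAR2 – the second variationally-derived method**

Here $U_+=PU(I-zz^T)\pm\sqrt{\varrho/\tilde b}\;\tilde sz^T$ with $z=U^Tg/|U^Tg|$. Thus, when $Ag\ne0$,

$$A_+=PA^\circ P^T+\varrho\,\frac{\tilde s\tilde s^T}{\tilde b},\qquad A^\circ=A-\frac{Agg^TA}{g^TAg}. \tag{21}$$

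In the degenerate cases of either method, we allow any update of rank at most $m$ that satisfies (6) with $\eta=1$. These cases do not occur in our counterexamples.

### 3.1. Global convergence

**Theorem 3.1.** *Theorem 2.3, with $\eta_k=1$, holds for SSBC and VAR2, with $c$ independent of $N$ and $m$. If $m\ge2$, $\varrho=1$ and $\mu$ is constant, then each of these methods is convergent below $\bar\kappa$ if and only if*

$$\mu\le\frac12+\frac1{2\bar\kappa}.$$

*For larger $\mu$, each fails on some quadratic in three variables with $\kappa<\bar\kappa$, exact line searches and suitable initial data.*

Both (20) and (21) satisfy (6) with $\eta=1$, and the stated bound is (4) for $\eta=1$. Theorem 2.3 therefore gives the positive assertions.

### 3.2. Loss of convergence

It remains to construct the counterexamples. Fix $\sigma<\bar\sigma$ with $\gamma=\nu\sigma>1$. We use the variables and frames of Section 2.2.

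*Proof for SSBC.* The matrix $A_1$ in (15) has rank two, and Lemma 2.2 applies to (20). We only have to check that $A$ is positive definite on $\operatorname{span}(x,s)$ in every iteration. For $A_1$ this holds when $\Omega$ is large.

For $A_+$, the plane in question is $e_1^\perp$. On this plane $A_+\succeq\omega(h+p)(h+p)^T+(1-\mu)hh^T$. Let $l=(0,-r,1)^T$. Since $l^Th=0$, it suffices to show that $\omega\,l^Tp=l^TAe_1\ne0$.

In the first iteration, $l^TA_1e_1\to-1-G_{33}$ as $\Omega\to\infty$. In later iterations, $l^TGe_1=0$ and $He_2=e_2$ give $l^TAe_1=H_{13}$. The third component of $Hx$ is $H_{13}\,e_1^Tx+H_{33}\,e_3^Tx=0$, and $e_3^Tx\ne0$. Hence $H_{13}\ne0$. ∎

Method VAR2 discards the direction $Ag$. A large term of $A$ survives only if it is almost orthogonal to the gradient. We obtain this for all iterations by a shooting argument.

*Proof for VAR2.* For $q<1$, define $\rho>1$ by

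$$(1+\gamma\rho)q=\gamma+1/q, \tag{22}$$

and put

$$G^0=\begin{pmatrix}1&\sigma&0\\\sigma&1&0\\0&0&1-\rho\sigma\end{pmatrix}.$$

Since $\rho\to1$ as $q\to1$, we can fix $q$ and $\delta>0$ such that $G^0\succ0$ has condition number below $\bar\kappa$, and

$$0.9<q-\delta<q+\delta<1,\qquad \gamma^2(q-\delta)^4>1.$$

Below, $o(\cdot)$ refers to a further parameter $\epsilon\to0$. All estimates are uniform over the iterations.

Let $\theta_-$ be the value of $\theta$ in the preceding iteration. In the current frame, $x\parallel(\theta_-,0,-1)^T$. We shall have $A^\circ=vv^T$, where now $v$ denotes a vector $\sqrt\omega\,(1,p,\theta_-)^T\perp x$ with a scalar $p$. By (9) and (21), $A_+=ww^T+nn^T$, where

$$w=\sqrt\omega\,(0,\,h_2+p,\,u)^T,\qquad u=h_3+\theta_-,\qquad n=\sqrt{1-\mu}\,(e_1-h).$$

Call an iteration *admissible* if

$$|G-G^0|\le\sqrt\epsilon,\quad 0<\theta_-\le\epsilon,\quad |p|\le\epsilon,\quad \omega\theta_-^4\ge\frac1\epsilon,\quad \Bigl|\frac{\gamma\xi}{\theta_-}-\gamma-\frac1q\Bigr|\le\frac{3\delta}2. \tag{23}$$

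Call it *good* if, in addition,

$$\psi:=\frac{\gamma\,\omega\,u\,\theta_-}{\mu(1-\rho\sigma)}\in J:=\Bigl[\frac1{q+\delta},\frac1{q-\delta}\Bigr].$$

*One good iteration.* Here $u=O(\epsilon\theta_-^3)$, so $w_3=O(\sqrt\epsilon\,\theta_-)$ and $r=-\theta_-(1/\gamma+o(1))$. From $H_+=ww^T+nn^T+\zeta_+G$ we get

$$H^+_{23}=\mu(1-\rho\sigma)(\psi+o(1))/\theta_-,\qquad H^+_{33}=\mu(1-\rho\sigma)+o(1).$$

With (10), this gives

$$\theta/\theta_-=1/\psi+o(1),\qquad \gamma\xi'/\theta=\gamma+\psi+o(1),\qquad r'=\rho\theta-\xi+o(\theta_-). \tag{24}$$

Since $n_3=\theta_-(\sqrt{1-\mu}+o(1))\ne0$, the next update is nondegenerate. Its vector $v$ is

$$\frac{n_3w-w_3n}{\sqrt{n_3^2+w_3^2}}=(1+O(\epsilon))\,w+O(\sqrt\epsilon).$$

In the next frame we therefore have $\omega'=\gamma^2\omega(1+o(1))$ and $p'=O(\omega^{-1/2})$.

Now $|\psi-1/q|<5\delta/4$ on $J$. By (24) and the choice of $q$ and $\delta$, the last four conditions in (23) hold in the next iteration. Moreover, $\theta/\theta_-$ is bounded by a constant less than one.

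The matrix $F$ is orthogonal and differs by $O(\theta)$ from a matrix that preserves $G^0$. Hence

$$|G'-G^0|\le|G-G^0|+O(\theta). \tag{25}$$

Finally, (24) gives

$$u'/\theta_-=(1+\gamma\rho)/\psi-\gamma\xi/\theta_-+o(1).$$

Suppose that $1/\psi=q\pm\delta$. By (22), (23) and $1+\gamma\rho>2$, we have $\pm u'\ge\delta\theta_-/2$. Since $\omega'\theta^2\ge\epsilon^{-3}$, the value $\psi'$ lies above $J$ when $\psi$ is one endpoint of $J$, and below $J$ when $\psi$ is the other.

*Shooting.* Put $\theta_0=\epsilon$, $\omega=\epsilon^{-5}$, $p=0$ and $\xi=\epsilon(1+1/(\gamma q))$. Let $G$ agree with $G^0$ except for the symmetric entries $G_{13}=\sigma r$ and $G_{23}=\sigma\xi$. Take

$$x_1=(\epsilon,0,-1)^T,\qquad \zeta_1=1,\qquad A_1=vv^T+\frac{zz^T}{z^Tx_1},\qquad z=\Omega e_1-Gx_1,$$

with $\Omega$ so large that $z^Tx_1>0$. Then $H_1x_1=\Omega e_1$ and $A_1^\circ=vv^T$.

The value $\psi_1$ is an affine function of the free parameter $r$. Let $I_1$ be the interval that it maps onto $J$. On $I_1$ the first iteration is good, and $|G-G^0|=O(\epsilon)$.

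Suppose that iterations $1,\dots,k$ are good on a compact interval $I_k$, and that $\psi_k(I_k)=J$. The numbers $\theta_j$ decrease geometrically, so (25) keeps $|G-G^0|=O(\epsilon)$. Iteration $k+1$ is thus admissible on $I_k$. The continuous function $\psi_{k+1}$ takes values on both sides of $J$, so some compact interval $I_{k+1}\subset I_k$ satisfies $\psi_{k+1}(I_{k+1})=J$.

For $r\in\bigcap_kI_k$, all iterations are good. Then $\sum\theta_k^2<\infty$, and (11) gives $\lim f_k>0=f^*$. For small $\epsilon$, the condition number of $G$ is below $\bar\kappa$. ∎

All our counterexamples use $\varrho=1$, and for other values of $\varrho$ only sufficiency is proved. We have not treated functions whose condition number satisfies $\sqrt\eta\,\nu(\kappa-1)/(\kappa+1)=1$ exactly, nor the methods DSBC and VAR1 of [8].
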